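\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Def}{Definition}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}^2}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}

\title{The pulse area needed for the ensemble control of Bloch equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an ensemble of Bloch equations whose Larmor frequencies fill a
compact interval, with two controls of unrestricted amplitude and duration.
We ask for the least pulse area ($L^1$ norm of the control) that brings a given
profile within $L^2$-distance $\eps$ of the north pole. This area stays bounded
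as $\eps\to0$ exactly when the profile belongs to the Wiener algebra. If the
profile has no causal meromorphic extension to the lower half-plane, the
limiting area is at least $2\pi$ minus its least polar angle, and bounded areas
are impossible without an asymptotically instantaneous $\pi$-pulse. The spin
echo attains this bound. For H\"older profiles of exponent $0<\alpha<1/2$, the
least area is $O\big(\eps^{1-1/(2\alpha)}/\sqrt{\log(1/\eps)}\big)$, and some
profiles need this order. The logarithmic gain is absent from the linearized
system.
\end{abstract}

\section{Introduction}

\subsection{The system, earlier work}

Let $I:=[0,\pi]$. An ensemble of half-spins is described by
$M=(x,y,z)(t,\omega)\in\Sp$, where $\omega\in I$ is the Larmor frequency.
As in \cite{BCR}, we put $Z:=x+iy$ and gather the two real controls in one
complex control $w$. The Bloch equation reads
\begin{equation}\label{bloch}
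\partial_tZ=i\omega Z-w(t)z,\qquad \partial_tz=\Re\big(\overline{w(t)}Z\big),
\qquad M(0,\cdot)=M_0 .
\end{equation}
A \emph{profile} is a measurable map $M_0:I\to\Sp$. The target is
$e_3=(0,0,1)$. The \emph{area} of a control is $\int|w(t)|dt$, the total angle
through which it turns the spins. The substitutions
$w(t)\to\lambda e^{i\mu t}w(\lambda t)$ preserve the area and reduce any compact
frequency interval to $I$.

Li and Khaneja \cite{LK} introduced the ensemble controllability of
\eqref{bloch}, that is, its approximate controllability in $L^2(I)$.
Beauchard, Coron and Rouchon \cite[Theorem 6]{BCR} proved that finite sums of
Dirac masses steer every $H^1$ profile to $e_3$, weakly in $H^1$ and hence
uniformly. They also gave an explicit local process \cite[Section 5]{BCR}.
It halves a small error, measured by the $\ell^1$ norm of its Fourier
coefficients. For this it sends the ensemble to the opposite pole with a
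$\pi$-pulse, applies one small pulse for each main Fourier coefficient, and
comes back with a second $\pi$-pulse. The feedback law of \cite{BPR} also uses
repeated $\pi$-pulses. Robust pulses of low area are designed in \cite{DRSG}.

Trains of equally spaced pulses are the object of the Shinnar--Le Roux algorithm
\cite{SLR}, of quantum signal processing and of the $SU(2)$ nonlinear Fourier
series \cite{AMT}. Their $\ell^1$ theory is well developed. Dong, Lin, Ni and Wang
\cite{DLNW} bound the Wiener norm of the response in terms of the $\ell^1$ norm
of the pulses, and invert the transform near zero. Theorems of Baxter type
are proved in \cite{Mna,AMO}. These works study the pulses attached to a response
given exactly, on the whole circle. In continuous time, Klaus and Shaw \cite{KS}
showed that the associated Zakharov--Shabat system has no eigenvalue when the
area, in our normalization, is at most $\pi$.

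\subsection{The question of the area}

In ensemble control the response is prescribed only approximately and only on
$I$, and the duration is free. Many controls therefore compete. For $\eps>0$ we set
$$\Theta_\eps(M_0):=\inf\Big\{\int_0^T|w|\,;\ T>0,\ w\in L^1(0,T),\
\|M(T)-e_3\|_2<\eps\Big\},\qquad
\Theta(M_0):=\lim_{\eps\to0}\Theta_\eps(M_0),$$
where $\|f\|_2^2:=\frac1\pi\int_I|f|^2$. How large are these quantities?
The process of \cite{BCR} suggests three precise forms of this question.
\begin{itemize}
\item Is the summability of the Fourier coefficients imposed by the system?
\item Can the trip to the opposite pole be avoided, or made cheaper, when the
initial error is small?
\item Must one pay separately for each Fourier coefficient?
\end{itemize}
To our knowledge, these questions have not been considered before.

\subsection{Outline and open problems}

Section \ref{sec:tools} collects the tools. In section \ref{sec:wiener} we show
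that $\Theta(M_0)$ is finite if and only if $M_0$ belongs to the Wiener algebra
of $I$. This first result combines \cite{BCR} with the ideas of the $\ell^1$
theory just quoted. It separates the two regimes of our main results.

In section \ref{sec:trip} we consider the profiles that are not \emph{causal}.
Causality (Definition \ref{def:causal}) requires a meromorphic extension to the
lower half-plane, and fails for every nontrivial perturbation of $e_3$ supported
in a smaller interval. For noncausal profiles, every steering sequence of bounded
area contains a $\pi$-pulse of vanishing duration. Moreover, $\Theta(M_0)$ tends
to $2\pi$ when a noncausal $M_0$ tends to $e_3$ in the Wiener algebra, and the
spin echo is an exact minimizer.

In sections \ref{sec:lower} and \ref{sec:upper} we fix $0<\alpha<1/2$ and prove
that the worst growth of $\Theta_\eps(M_0)$, for $M_0\in C^\alpha(I,\Sp)$, is
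exactly of order
\begin{equation}\label{Phi}
\Phi_\alpha(\eps):=\frac{\eps^{1-\frac1{2\alpha}}}{\sqrt{\log(1/\eps)}} .
\end{equation}
For $\alpha>1/2$ the area is bounded, by section \ref{sec:wiener} and Bernstein's
theorem on absolutely convergent Fourier series. Section \ref{sec:comp} shows
that the linearized system does not enjoy the logarithmic gain in \eqref{Phi}.

We leave open the exact order for $\alpha=1/2$, and whether the upper bound
\eqref{Phi} holds when the error is measured in $L^\infty(I)$.

We use the following notations. The stereographic coordinate of $M$ is
$r:=Z/(1+z)$ and its polar angle is $\theta:=\arccos z=2\arctan|r|$; those of
$M_0$ are $r_0,\theta_0$. With $\T:=\R/2\pi\mathbb{Z}$, the Wiener algebra $A(\T)$
consists of the series $f=\sum f_ke^{-ik\omega}$ with $\|f\|_A:=\sum|f_k|<\infty$.
The algebra $A(I)$ of their restrictions to $I$ carries the quotient norm.
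The Jackson operator $\cJ_n$ is the convolution with a nonnegative trigonometric
polynomial of degree at most $n$, of mass one, whose first absolute moment is
$O(1/n)$. We fix $\chi\in C_c^\infty((-\pi/2,3\pi/2),[0,1])$ equal to $1$ on $I$.
Matrices carry the operator norm, and $C$ denotes constants that may change from
line to line.

\section{Spinors and trains of pulses}\label{sec:tools}

\subsection{The propagator}

For $c\in\C$ and $\varphi\in\R$, let
$$X(c):=\frac12\begin{pmatrix}0&\bar c\\-c&0\end{pmatrix},\qquad
D(\varphi):=\begin{pmatrix}e^{-i\varphi/2}&0\\0&e^{i\varphi/2}\end{pmatrix},
\qquad\text{so that }D(\varphi)X(c)D(-\varphi)=X(e^{i\varphi}c).$$
A unit vector $\psi\in\C^2$ represents the point of $\Sp$ with
$Z=2\bar\psi_1\psi_2$ and $z=|\psi_1|^2-|\psi_2|^2$. Then $r=\psi_2/\psi_1$ and
$|M-e_3|=2|\psi_2|$. Each $U\in SU(2)$ induces a rotation $M\mapsto U\cdot M$,
and $|U\cdot M-V\cdot M|\le2\|U-V\|$.

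The solution of \eqref{bloch} is $M(t)=D(\omega t)G(t)\cdot M_0$, where
$\partial_tG=X(we^{-i\omega t})G$ and $G(0)=\Id$. We write $G_w:=G(T)$.
Any matrix of $SU(2)$ will be described by the pair $(a,b)$ in
\begin{equation}\label{ab}
\begin{pmatrix}\bar a&\bar b\\-b&a\end{pmatrix};\qquad\text{it acts by }\quad
r\longmapsto\frac{ar-b}{\bar a+\bar br}.
\end{equation}
For $G_w$, Picard iteration gives
\begin{equation}\label{series}
a(\omega)=1+\sum_{k\ge1}\Big(-\frac14\Big)^k\int_{s_1<t_1<\dots<s_k<t_k}
\prod_{j=1}^kw(t_j)\overline{w(s_j)}e^{-i\omega(t_j-s_j)}\,ds\,dt .
\end{equation}
The series for $b$ has one more variable $t_0<s_1$ and one more factor
$\frac12w(t_0)e^{-i\omega t_0}$. Hence, if the area is at most $L$, then $a$ and
$b$ are Fourier transforms of measures on $[0,\infty)$ of mass at most
$\cosh(L/2)$. In particular, they are bounded by $\cosh(L/2)$ in the space
$H^\infty(\C_-)$ of bounded holomorphic functions on the lower half-plane.

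\subsection{Dirac controls}

Let $\cG$ be the group of maps $\R\to SU(2)$ generated by the pulses $e^{X(c)}$
and the delays $\omega\mapsto D(t\omega)$. For $U\in\cG$, let $\ell(U)$ be the
infimum of $\sum|c_j|$ over the factorizations of $U$ into pulses $e^{X(c_j)}$ and
delays with $t\ge0$. Clearly $\ell(UV)\le\ell(U)+\ell(V)$. A pulse is the uniform
limit on $I$ of propagators of short rectangular controls with the same area.
Since rotations are isometries,
\begin{equation}\label{concat}
\Theta_\eps(M_0)\le\ell(U)+\Theta_\eps(U\cdot M_0),
\end{equation}
and the last term vanishes if $\|U\cdot M_0-e_3\|_2<\eps$.

Conjugation by $e^{X(\pi)}$ changes $D(\varphi)$ into $D(-\varphi)$ and $X(c)$
into $X(\bar c)$. This is the echo identity used in \cite{LK,BCR}. Together with
$D(2\varphi)=e^{X(\pi e^{i\varphi})}e^{X(-\pi)}$, it gives
\begin{equation}\label{echo}
\ell(U^{-1})\le\ell(U)+2\pi,\qquad \ell\big(D(t\omega+\varphi)\big)\le4\pi
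\quad(t,\varphi\in\R).
\end{equation}
For a sequence $c$ supported in $[-n,n]$, we define the \emph{train}
$$G_c(\omega):=e^{X(c_ne^{-in\omega})}\cdots e^{X(c_{-n}e^{in\omega})}
=D(-n\omega)e^{X(c_n)}D(\omega)\cdots D(\omega)e^{X(c_{-n})}D(-n\omega).$$
By \eqref{echo},
\begin{equation}\label{train}
\ell\big(D(n\omega)G_c\big)\le2\pi+\|c\|_{\ell^1},\qquad
\ell\big(G_c(m\,\cdot)\big)\le4\pi+\|c\|_{\ell^1}\quad(m>0).
\end{equation}

Let $P(\sum f_ke^{-ik\omega}):=f_0/2+\sum_{k>0}f_ke^{-ik\omega}$. For
$\|b\|_\infty<1$, let $\mathcal O(b):=\exp P\log(1-|b|^2)$ be the outer function
of modulus $\sqrt{1-|b|^2}$. The next lemma is the Shinnar--Le Roux algorithm
with the nonlinear Plancherel identity \cite{SLR,AMT}. We recall its proof.

\begin{Lem}\label{lem:slr}
Let $b$ be a trigonometric polynomial of degree at most $n$, $n\ge2$, with
$\|b\|_\infty<1$. Then $(\mathcal O(b),b)$ is the pair of a train $G_c$, with $c$
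supported in $[-n,n]$ and $|c_k|<\pi$. If $\|b\|_\infty\le1/2$, then
$$\|c\|_{\ell^1}\le C\sqrt n\,\|b\|_\infty,\qquad
\|\mathcal O(b)-1\|_\infty\le C\|b\|_\infty^2\log n .$$
\end{Lem}

\textbf{Proof of Lemma \ref{lem:slr}:}
Consider a pair with $|a|^2+|b|^2=1$ and $a_0>0$, such that $(b_k)$ is supported
in $[p,q]$ and $(a_k)$ in $[0,q-p]$. By the Fej\'er--Riesz theorem,
$(\mathcal O(b),b)$ is such a pair, with $[p,q]=[-n,n]$. Choose $|c_p|<\pi$ so that
$\gamma:=\cos(|c_p|/2)$ and $\sigma:=e^{i\arg c_p}\sin(|c_p|/2)$ satisfy
$\sigma/\gamma=b_p/a_0$. If $p=q$, the matrix is $e^{X(c_pe^{-ip\omega})}$.
Otherwise, multiply it on the right by the inverse of this factor. The new pair is
$$a'=\gamma a+\bar\sigma e^{ip\omega}b,\qquad b'=\gamma b-\sigma e^{-ip\omega}a .$$
We have $b'_p=0$ and $a'_0=a_0/\gamma$. The extreme coefficient of
$|a'|^2+|b'|^2=1$ gives $a'_{q-p}=0$. By induction we obtain the train, and
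$a_0=\prod\cos(|c_k|/2)$.

If $\|b\|_\infty\le1/2$, then $\sum|c_k|^2/8\le-\log a_0\le\|b\|_\infty^2$, and
the Cauchy--Schwarz inequality gives the first bound. On polynomials of degree
$d\ge2$, the operator $P$ has $L^\infty$ norm $O(\log d)$. We apply this to each term of
$\log(1-|b|^2)=-\sum_j|b|^{2j}/j$, and use $|e^\zeta-1|\le|\zeta|$ for
$\Re\zeta\le0$. This gives the second bound. $\Box$

\begin{Lem}\label{lem:start}
Let $B$ be $A(\T)$ or $C^\beta(\T)$, $0<\beta<1$. Let $r\in B$ and
$b:=r\exp(-P\log(1+|r|^2))$. Then $b\in B$. For every trigonometric polynomial
$\tilde b$ close enough to $b$ in $B$, the train with pair
$(\mathcal O(\tilde b),\tilde b)$ maps $r$ to a function of norm at most
$C(r)\|\tilde b-b\|_B$ in $B$.
\end{Lem}

\textbf{Proof of Lemma \ref{lem:start}:}
In the Banach algebra $B$, the spectrum of a function is its range, and $P$ is
bounded (by Privalov's theorem for $C^\beta$). So $b\in B$, and $\mathcal O$ is
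locally Lipschitz on $\{f\in B;\|f\|_\infty<1\}$. Since $1-|b|^2=1/(1+|r|^2)$,
we have $b=r\mathcal O(b)$. At $\tilde b=b$, the numerator in \eqref{ab} therefore
vanishes, and the denominator $\overline{\mathcal O(b)}(1+|r|^2)$ is invertible.
$\Box$

\medskip
We shall also use the following consequence of \cite[Theorem 6]{BCR}, obtained by
approximating $M_0$ uniformly by an $H^1$ profile:
\begin{equation}\label{hemi}
\text{if $M_0$ is continuous, some $U\in\cG$ maps it into the hemisphere }\{z>0\}.
\end{equation}
The elements of $\cG$ are smooth, so they preserve $A(I)$ and $C^\alpha(I)$.

\subsection{Two estimates on products}

The first estimate is the usual martingale argument for random product formulas,
see \cite{CHKT}.

\begin{Lem}\label{lem:random}
Let $H_1,\dots,H_K$ be independent random elements of $SU(2)$, and let
$G_1,\dots,G_K\in SU(2)$. Then
$$\big(\E\|H_K\cdots H_1-G_K\cdots G_1\|^2\big)^{1/2}\le
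\Big(\sum_j\E\|H_j-\Id\|^2\Big)^{1/2}+\sum_j\|\E H_j-G_j\| .$$
\end{Lem}

\textbf{Proof of Lemma \ref{lem:random}:}
On the real span of $SU(2)$ the operator norm is Euclidean. The difference
$H_K\cdots H_1-\E H_K\cdots\E H_1$ is the sum of the orthogonal terms
$$\E H_K\cdots\E H_{j+1}\,(H_j-\E H_j)\,H_{j-1}\cdots H_1,$$
and $\E\|H_j-\E H_j\|^2\le\E\|H_j-\Id\|^2$. A telescoping sum then compares
$\E H_K\cdots\E H_1$ with $G_K\cdots G_1$. $\Box$

\medskip
The second one uses dyadic blocks, in the manner of Rademacher and Menshov.

\begin{Lem}\label{lem:dyadic}
Let $X_1,\dots,X_{2^p}\in\mathfrak{su}(2)$, $p\ge1$, and
$U:=e^{X_{2^p}}\cdots e^{X_1}$. Let $V:=\sum_J\|\sum_{k\in J}X_k\|^2$, where $J$
runs over all the dyadic blocks of $\{1,\dots,2^p\}$. Then
$$\Big\|U-\Id-\sum_kX_k\Big\|\le19pV,\qquad\|U-\Id\|^2\le38pV .$$
\end{Lem}

\textbf{Proof of Lemma \ref{lem:dyadic}:}
For a block $J$, let $U_J$ be its ordered product, $F_J:=\sum_{k\in J}X_k$,
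$E_J:=U_J-\Id-F_J$ and $V_J:=\sum_{K\subset J}\|F_K\|^2$. We drop the index for
the full block. We have $\|E_{\{k\}}\|\le\|X_k\|^2/2$. If $J',J''$ are the two
halves of $J$, then $E_J=E_{J'}+E_{J''}+(U_{J''}-\Id)(U_{J'}-\Id)$. Hence
$$\|E_J\|\le\frac12V_J+\frac12\sum_{K\subsetneq J}\|U_K-\Id\|^2
\le\frac32V_J+\sum_{K\subsetneq J}\|E_K\|^2 .$$
If $V\le1/(8p)$, this gives $\|E_J\|\le2V_J$ by induction, because
$\sum_{K\subsetneq J}4V_K^2\le4pV_J^2\le V_J/2$. If $V>1/(8p)$, then
$\|E\|\le2+\sqrt V\le19pV$. Finally $\|U-\Id\|^2=\|2\Id-U-U^*\|=\|E+E^*\|$. $\Box$

\section{Controllability with bounded area}\label{sec:wiener}

\begin{thm}\label{thm:wiener}
\textbf{(i)} There exists $\delta_*>0$ such that, if $\|r_0\|_{A(I)}<\delta_*$, then
$$\Theta(M_0)\le2\pi+3\|r_0\|_{A(I)}.$$
\textbf{(ii)} A profile satisfies $\Theta(M_0)<\infty$ if and only if its
components agree almost everywhere with elements of $A(I)$.
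\end{thm}

\textbf{Proof of Theorem \ref{thm:wiener}:}
\textbf{(i)} We argue as in \cite{DLNW,AMT}. Expand the exponentials in the
definition of $G_c$. The terms of degree $k$ in $(c,\bar c)$ have entries of norm
at most $\|c\|_{\ell^1}^k/k!$ in $A(\T)$. So $c\mapsto(a,b)$ extends to a real
analytic map from $\ell^1(\mathbb Z)$ to $A(\T)^2$. The differential of
$c\mapsto b/a$ at $0$ is the isomorphism $c\mapsto\frac12\sum c_ke^{-ik\omega}$.
By the inverse function theorem, every small $r\in A(\T)$ equals $b/a$ for some
$c$ with $\|c\|_{\ell^1}\le3\|r\|_A$.

Take for $r$ an extension of $r_0$ of almost minimal norm. By \eqref{ab}, the
trains of the truncations of $c$ steer $M_0$ to $e_3$ uniformly. Since
$D(n\omega)$ fixes $e_3$, the first bound in \eqref{train} gives (i).

\textbf{(ii)} Let $M_0\in A(I)^3$. By \eqref{concat} and \eqref{hemi} we may assume
$z_0>0$. Then $r_0\in A(I)$ by Wiener's lemma. Trigonometric polynomials are dense
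in $A(\T)$, so Lemma \ref{lem:start} gives a train after which (i) applies.

Conversely, let $w_n$ be controls of area at most $L$ with
$\|M_n(T_n)-e_3\|_2\to0$. Then $G_{w_n}^{-1}\cdot e_3\to M_0$ in $L^2(I)$. The
profile $G_{w_n}^{-1}\cdot e_3$ has $Z=2\bar a_nb_n$ and $z=|a_n|^2-|b_n|^2$.
These are Fourier transforms of measures of bounded mass. The periodizations of
$\chi(\omega)e^{-i\omega t}$ are bounded in $A(\T)$ uniformly in $t\in\R$. Hence
these profiles have extensions bounded in $A(\T)^3$. A weak-$*$ limit in $\ell^1$ of
their Fourier coefficients defines an extension of $M_0$ in $A(\T)^3$. $\Box$

\section{Necessity of a trip between the poles}\label{sec:trip}

\begin{Def}\label{def:causal}
A profile is \emph{causal} if $r_0=b/a$ almost everywhere on $I$, for some
$a,b\in H^\infty(\C_-)$ with $\limsup_{y\to+\infty}|a(-iy)|>0$.
\end{Def}

Recall that a nonzero element of $H^\infty(\C_-)$ has nonzero boundary values
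almost everywhere. Thus a profile equal to $e_3$ on a set of positive measure,
but not almost everywhere, is not causal.

\begin{thm}\label{thm:trip}
Let $M_0$ be a profile that is not causal.

\textbf{(i)} Let $w_n\in L^1(0,T_n)$ be controls of bounded area such that
$\|M_n(T_n)-e_3\|_2\to0$. There are intervals $J_n\subset[0,T_n]$ with
$|J_n|\to0$ such that the rotation performed during $J_n$ maps $e_3$ to
$-e_3+o(1)$, uniformly in $\omega\in I$.

\textbf{(ii)} One has $\Theta(M_0)\ge2\pi-\operatorname{ess\,inf}_I\theta_0$.
\end{thm}

\begin{Cor}\label{cor:echo}
\textbf{(i)} If $M_0$ is not causal and $\|r_0\|_{A(I)}<\delta_*$, then
$|\Theta(M_0)-2\pi|\le3\|r_0\|_{A(I)}$.

\textbf{(ii)} Let $0<\vartheta<\pi$, $\tau>0$, $Z_0(\omega)=e^{i\tau\omega}\sin\vartheta$
and $z_0=\cos\vartheta$. Then $\Theta(M_0)=2\pi-\vartheta$.
\end{Cor}

\textbf{Proof of Corollary \ref{cor:echo}:}
Statement (i) follows from Theorems \ref{thm:wiener} and \ref{thm:trip}, since
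$\theta_0\le2|r_0|$. In (ii), a relation $r_0=b/a$ on $I$ forces
$\tan(\vartheta/2)a=e^{-i\tau\omega}b$ on $\C_-$, hence $a(-iy)\to0$. So $M_0$ is
not causal and $\Theta(M_0)\ge2\pi-\vartheta$. The spin echo \cite{Hahn}, made of
a $\pi$-pulse and a delay $\tau$, gathers all the spins at one point of polar
angle $\pi-\vartheta$. A last pulse of this angle brings them to $e_3$. $\Box$

\medskip
The obstacle to a proof of Theorem \ref{thm:trip} by compactness is that the
functions $a_n$ may tend to zero in $\C_-$. The next lemma shows that this
requires a sudden inversion. We extend $w$ by zero. For an interval $J$, we denote
by $a_J$ the value at $\omega=0$ of \eqref{series} for the control $w1_J$. The
rotation performed during $J$ at frequency $0$ maps $e_3$ to a point at distance
$2|a_J|$ from $-e_3$.

\begin{Lem}\label{lem:scale}
Let $L>0$ and $0<\kappa<1$. There exist $c_1,C_1>0$ with the following property.
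If $w$ has area at most $L$ and $|a_J|\ge\kappa$ whenever $|J|<\kappa$, then
$$\int_{\{y>1/\kappa;\ |a(-iy)|<c_1\}}\frac{dy}y\le C_1 .$$
\end{Lem}

\subsection{Deduction of Theorem \ref{thm:trip} from Lemma \ref{lem:scale}}

\emph{First step: proof of (i).}
We claim that $\inf_J\max\{|J|,|a_{n,J}|\}\to0$. Otherwise a subsequence satisfies
the assumptions of Lemma \ref{lem:scale} with fixed $L,\kappa$. After extraction,
$a_n$ and $b_n$ converge weakly-$*$ in $L^\infty(\R)$ to some
$a,b\in H^\infty(\C_-)$. By the Poisson formula, they also converge pointwise in
$\C_-$. If $a(-iy)$ tended to $0$, then for every large $y$ we would have
$|a_n(-iy)|<c_1$ for large $n$. By Fatou's lemma, this contradicts Lemma
\ref{lem:scale}. So $\limsup|a(-iy)|>0$.

Let $\psi$ be a measurable spinor representing $M_0$. We have
$2|a_n\psi_2-b_n\psi_1|=|M_n(T_n)-e_3|$, so $a\psi_2=b\psi_1$ almost everywhere on
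$I$. Since $a\ne0$ almost everywhere, we get $\psi_1\ne0$ and $r_0=b/a$ almost
everywhere. Thus $M_0$ is causal, a contradiction.

The claim gives (i) at $\omega=0$. By Duhamel's formula, the rotations performed
during $J_n$ at frequencies $0$ and $\omega\in I$ differ by at most $\pi|J_n|$.

\emph{Second step: proof of (ii).}
We may assume $\Theta(M_0)<\infty$. Take controls as in (i) whose areas tend to
$\Theta(M_0)$, and such that $M_n(T_n,\omega)\to e_3$ for almost every $\omega$.
Fix such an $\omega$. Since $|\partial_tz|\le|w|\sqrt{1-z^2}$, the variation of the
polar angle of any solution on an interval is at most the area spent there.
In particular, the area spent on $J_n$ is at least $\pi-o(1)$.

Let $\vartheta_n$ be the polar angle of $M_n(\cdot,\omega)$ at the beginning of $J_n$.
At the end of $J_n$, this angle is $\pi-\vartheta_n+o(1)$. Adding the areas before,
during and after $J_n$, we obtain
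$$\int_0^{T_n}|w_n|\ge\big(\vartheta_n-\theta_0(\omega)\big)+\pi+(\pi-\vartheta_n)-o(1)
=2\pi-\theta_0(\omega)-o(1).\quad\Box$$

\subsection{Proof of Lemma \ref{lem:scale}}

\emph{First step: a product that stays away from zero.}
For $y>1/\kappa$ and $\sigma\in[0,1)$, cut the time axis at the points
$(l+\sigma)/y$, $l\in\mathbb Z$. Let $K_{y,\sigma}(s,t)$ be $1$ if $s$ and $t$
lie in the same cell, and $0$ otherwise. In the series \eqref{series} for $a(-iy)$,
replace each factor $e^{-y(t_j-s_j)}$ by $K_{y,\sigma}(s_j,t_j)$. Each pair
$(s_j,t_j)$ must then lie in one cell, so the new series equals $\prod_Ja_J$, the
product being over the cells.

Let $L_J:=\int_J|w|$. If $L_J\le1$, then $|a_J|\ge1-L_J/2\ge e^{-L_J}$. There are at
most $L$ other cells, and for them $|a_J|\ge\kappa$. Therefore
$$\Big|\prod_Ja_J\Big|\ge e^{-L}\kappa^L=:2c_1 .$$

\emph{Second step: comparison at most scales.}
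Both kernels take values in $[0,1]$. Changing one factor at a time, we get
$$\Big|a(-iy)-\prod_Ja_J\Big|\le C_L\iint_{s<t}|w(s)w(t)|\,
\big|K_{y,\sigma}(s,t)-e^{-y(t-s)}\big|\,ds\,dt,$$
with $C_L:=\sum_{k\ge1}k4^{-k}L^{2k-2}/(2k-2)!$. The points $s<t$ are separated for
a proportion $\min\{1,y(t-s)\}$ of the values of $\sigma$. So the mean over
$\sigma$ of the last factor is at most $\phi(y(t-s))$, where $\phi(u):=2u$ for
$u\le1$ and $\phi(u):=e^{-u}$ for $u>1$. Consequently, if $|a(-iy)|<c_1$, then
$$c_1\le C_L\iint_{s<t}|w(s)w(t)|\,\phi(y(t-s))\,ds\,dt .$$
We integrate with respect to $dy/y$. Since $\int_0^\infty\phi(u)du/u\le3$, the
lemma holds with $C_1:=3C_LL^2/(2c_1)$. $\Box$

\section{Lower bound for H\"older profiles}\label{sec:lower}

\begin{thm}\label{thm:lower}
Let $0<\alpha<1/2$. There exists $M_0\in C^\alpha(I,\Sp)$ such that
$$\liminf_{\eps\to0}\Theta_\eps(M_0)/\Phi_\alpha(\eps)>0.$$
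\end{thm}

The Wiener norm estimate of section \ref{sec:wiener} is exponential in the area,
and is too weak here. We count instead the profiles that a given area can steer.
For this we replace a control by a few randomly sampled pulses. This sampling is
Maurey's empirical method \cite{Pisier}, which is used for Hamiltonian
simulation in \cite{Campbell,BCSWW}. We give $(\R^3)^n$ the norm
$(\frac1n\sum|v_j|^2)^{1/2}$, and put $\omega_j:=\pi j/n$ for $0\le j<n$.

\begin{Lem}\label{lem:net}
Let $n\ge1$, $L\ge1$ and $0<\eps<1$. There exists $\mathcal N\subset(\Sp)^n$ with
$$\log\#\mathcal N\le C(L/\eps)^2\log(CnL/\eps),$$
where $C$ is absolute, such that $(G_w(\omega_j)^{-1}\cdot e_3)_j$ is within
$\eps$ of $\mathcal N$ for every control $w$ of area at most $L$, whatever its
duration.
\end{Lem}

\textbf{Proof of Lemma \ref{lem:net}:}
Let $K:=\lceil C_0L^2/\eps^2\rceil$, with $C_0$ large. For $w\neq0$, cut $[0,T]$
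into $K$ intervals carrying the same area $\lambda\le L/K$, and factor
$G_w=G_K\cdots G_1$ accordingly. In the $k$-th interval pick $t_k$ with density
$|w|/\lambda$, independently. Set
$$c_k:=\lambda w(t_k)/|w(t_k)|,\qquad H_k(\omega):=e^{X(c_ke^{-i\omega t_k})}.$$
Then $\|H_k-\Id\|\le\lambda$. The terms of first order in $\E H_k$ and $G_k$ agree,
so $\|\E H_k-G_k\|\le C\lambda^2$. By Lemma \ref{lem:random}, the root mean square
distance from $H_K\cdots H_1$ to $G_w$ is at most $L/\sqrt K+CL^2/K\le\eps/4$, at
every real $\omega$. Hence some realization is within $\eps/4$ of $G_w$ in
quadratic mean over the points $\omega_j$.

At these points, only $t_k$ modulo $2n$ matters. Round $c_k$ in the unit disc and
$t_k$ in $[0,2n)$ to grids of mesh $\eps/(CK)$. The product moves by at most
$\eps/4$, and there remain at most $(Cn(K/\eps)^3)^K$ possible products. The images
of $e_3$ under their inverses form $\mathcal N$. $\Box$

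\medskip
\textbf{Proof of Theorem \ref{thm:lower}:}
Let $\Delta(u):=\max\{0,\min\{u,1-u\}\}$ and let $\sigma_{p,k}$ be independent
uniform signs. Define $M_0$ by
$$r_0(\omega):=\sum_{p\ge0}2^{-p\alpha}\sum_{0\le k<2^p}\sigma_{p,k}\,
\Delta(2^p\omega/\pi-k).$$
The norms of $r_0$ and $M_0$ in $C^\alpha(I)$ are bounded in terms of $\alpha$ only.
Let $q\ge1$ be an integer to be fixed, $n:=2^{p+q}$ and $\eps:=n^{-\alpha}$.

\emph{First step: a profile of small cost is close to $\mathcal N$.}
Assume $\Theta_\eps(M_0)<L$. Some $w$ of area at most $L$ satisfies
$\|G_w^{-1}\cdot e_3-M_0\|_2<\eps$. By averaging, the same bound holds in quadratic
mean over the points $s+\omega_j$, for some $s\in[0,\pi/n)$. Now
$G_w(s+\omega)=G_{we^{-ist}}(\omega)$, and
$|M_0(s+\omega_j)-M_0(\omega_j)|\le C\eps$. So $(M_0(\omega_j))_j$ is within
$C_2\eps$ of $\mathcal N$, where $C_2$ depends only on $\alpha$.

\emph{Second step: this is unlikely.}
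Fix the signs of all the levels other than $p$. Two choices of the signs of level
$p$ that differ in $d$ places give vectors $(M_0(\omega_j))_j$ at distance at least
$c_22^{-p\alpha}(d/2^p)^{1/2}$, where $c_2>0$ depends only on $\alpha$. Fix $q$ so
that $2C_22^{-q\alpha}\le c_2/2$. The choices that come within $C_2\eps$ of a given
point then lie in a Hamming ball of radius $2^p/4$. By Hoeffding's inequality,
$$\mathbb P\big(\Theta_\eps(M_0)<L\big)\le\#\mathcal N\,\exp(-2^p/8).$$
Take $L:=\eta\Phi_\alpha(\eps)=\eta\eps\sqrt{n/(\alpha\log n)}$, which exceeds $1$
for large $p$. Then $\log\#\mathcal N\le C\eta^2n\le2^p/16$ if $\eta$ is small
enough. By the Borel--Cantelli lemma, almost surely
$\Theta_\eps(M_0)\ge\eta\Phi_\alpha(\eps)$ for all large $p$. These values of $\eps$
form a geometric sequence and $\Theta_\eps$ is monotone, so the theorem follows.
$\Box$

\section{Controls of optimal order for H\"older profiles}\label{sec:upper}

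\begin{thm}\label{thm:upper}
Let $0<\alpha<1/2$. For every $M_0\in C^\alpha(I,\Sp)$,
$$\limsup_{\eps\to0}\Theta_\eps(M_0)/\Phi_\alpha(\eps)<\infty.$$
\end{thm}

Two results are needed. The first one removes the coarse scales of the profile
without increasing its H\"older norm beyond a fixed bound. The second one treats the
fine scales, and provides the logarithm.

\begin{Prop}\label{prop:coarse}
Let $0<\alpha<1/2$ and $M_0\in C^\alpha(I,\Sp)$. There exists $C>0$ such that, for
every $n\ge1$, there are $U\in\cG$ and $r\in C^\alpha(\T)$, equal on $I$ to the
stereographic coordinate of $U\cdot M_0$, with
$$\ell(U)\le Cn^{1/2-\alpha},\qquad\|r\|_\infty\le Cn^{-\alpha},\qquad
\|r\|_{C^\alpha}\le C .$$
\end{Prop}

\begin{Prop}\label{prop:key}
Let $0<\beta<1$. There exists $C>0$ such that, for every integer $n\ge C$, every
$\delta\in(0,1]$ and every trigonometric polynomial $g$ of degree at most $n$ with
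$\|g\|_\infty\le\delta$, there is $U\in\cG$ with
$$\ell(U)\le C\Big(\delta\sqrt{\frac n{\log n}}+n^{3\beta}\Big),\qquad
\big\|U-e^{X(g)}\big\|_2\le C\delta n^{-\beta/4}.$$
\end{Prop}

\subsection{Heuristic}

This subsection only explains the construction. One pulse for each Fourier
coefficient of $g$ may cost $\delta\sqrt n$. Cut $I$ into $m$ bands. On one band,
$g$ has about $n/m$ coefficients and costs $\delta\sqrt{n/m}$. We would like to pay
this price once for all the bands. Selective inversions allow us to give each band
its own phase and its own delay. A single pulse then writes $m$ different Fourier
modes, one on each band. Changing these phases and delays has a cost, but a number
of settings exponential in $m$ suffices. So $m$ can be a small multiple of $\log n$.

The same balance occurs in Lupanov's synthesis of Boolean circuits
\cite{Lupanov}, which meets Shannon's counting bound by sharing all the patterns
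of logarithmic length. We borrow this idea from there.

\subsection{Deduction of Theorem \ref{thm:upper} from Propositions
\ref{prop:coarse} and \ref{prop:key}}

Let $\beta:=(1/2-\alpha)/6$, and choose $\gamma\in(1/2,1)$ with
$\gamma(\alpha+\beta/4)\ge\alpha$. Let $p$ be a large integer and
$q:=\lceil\gamma p\rceil$. Proposition \ref{prop:coarse} with $n=2^q$ gives $U$ and
$r$. Put
$$g_q:=2\cJ_{2^q}r,\qquad g_l:=2(\cJ_{2^l}-\cJ_{2^{l-1}})r\quad(q<l\le p).$$
Then $\|g_l\|_\infty\le C2^{-l\alpha}$ and $\|\sum g_l-2r\|_\infty\le C2^{-p\alpha}$.
Apply Proposition \ref{prop:key} to each $g_l$, and let $V$ be the product of the
resulting elements of $\cG$. Since
$\prod e^{X(g_l)}=\Id+X(\sum g_l)+O(2^{-2q\alpha})$, we have
$$\|V-\Id-X(2r)\|_2\le C\big(2^{-q(\alpha+\beta/4)}+2^{-2q\alpha}+2^{-p\alpha}\big)
\le C2^{-p\alpha}.$$
The second component of $(\Id+X(2r))(1,r)^t$ vanishes. Hence
$\|VU\cdot M_0-e_3\|_2\le C2^{-p\alpha}$. Moreover,
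$$\ell(VU)\le C2^{q(1/2-\alpha)}+C\sum_{l=q}^p\Big(\frac{2^{l(1/2-\alpha)}}{\sqrt l}
+2^{3\beta l}\Big)\le C\,\frac{2^{p(1/2-\alpha)}}{\sqrt p}.$$
We conclude by \eqref{concat}, taking the least $p$ for which the error bound is
below $\eps$. $\Box$

\subsection{Proof of Proposition \ref{prop:coarse}}

By \eqref{hemi} we may assume $z_0>0$. We extend $M_0$ evenly to $\T$, and call
$[M_0]_\alpha$ its H\"older constant. We choose a large integer $\Lambda$ depending
on $\alpha$, and then a much larger integer $\nu$. Set
$$n_j:=\nu^2\Lambda^j,\qquad\delta_j:=\nu^{-\alpha/4}\Lambda^{-j\alpha}.$$
Note that $\sup_j\delta_j\log n_{j+1}$ and $n_j^{-\alpha}/\delta_j=\nu^{-7\alpha/4}$
tend to $0$ as $\nu\to\infty$. We construct products of trains $U_j$ such that the
coordinate $r^{(j)}$ of $U_j\cdot M_0$ satisfies, on $\T$,
\begin{equation}\label{ind}
\|r^{(j)}\|_\infty\le\delta_j,\qquad
\|\partial_\omega U_j\|_\infty\le\Lambda^{1/2}n_j\delta_j .
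\end{equation}

\emph{First step: $j=0$.}
The function $b$ attached to $r_0$ in Lemma \ref{lem:start} belongs to $C^\alpha$.
By interpolation, $\|\cJ_\nu b-b\|_{C^{\alpha/2}}\le C\nu^{-\alpha/2}$. Let $U_0$ be
the train attached to $\cJ_\nu b$. Lemma \ref{lem:start} in $C^{\alpha/2}$ gives
$\|r^{(0)}\|_\infty\le C\nu^{-\alpha/2}$, and Bernstein's inequality gives
$\|\partial_\omega U_0\|_\infty\le2\nu$. So \eqref{ind} holds if $\nu$ is large.

\emph{Second step: from $j$ to $j+1$.}
The constants of this step are absolute. The map $M\mapsto r$ is Lipschitz on
$\{z\ge0\}$, so \eqref{ind} implies
\begin{equation}\label{modulus}
|r^{(j)}(\omega+h)-r^{(j)}(\omega)|\le
C\big([M_0]_\alpha|h|^\alpha+\Lambda^{1/2}n_j\delta_j|h|\big).
\end{equation}
Let $b:=\cJ_{n_{j+1}}r^{(j)}$, let $G$ be the train of Lemma \ref{lem:slr}, and let
$U_{j+1}:=GU_j$. We have $\|b\|_\infty\le\delta_j$ and
$\|\mathcal O(b)-1\|_\infty\le C\delta_j^2\log n_{j+1}\le\delta_j$. By \eqref{ab}
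and \eqref{modulus},
$$\|r^{(j+1)}\|_\infty\le2\|r^{(j)}-b\|_\infty+2\delta_j^2
\le C\big([M_0]_\alpha n_{j+1}^{-\alpha}+\Lambda^{-1/2}\delta_j+\delta_j^2\big).$$
The polynomial $G-\Id$ has degree at most $2n_{j+1}$ and norm at most $2\delta_j$.
By Bernstein's inequality,
$$\|\partial_\omega U_{j+1}\|_\infty\le\Lambda^{1/2}n_j\delta_j+4n_{j+1}\delta_j
=(\Lambda^{\alpha-1/2}+4\Lambda^\alpha)\,n_{j+1}\delta_{j+1}.$$
Since $\alpha<1/2$, these two bounds give \eqref{ind} at rank $j+1$, for $\Lambda$
and then $\nu$ large, independently of $j$.

\emph{Third step: conclusion.}
The constants may now depend on $M_0,\Lambda,\nu$. By \eqref{train} and Lemma
\ref{lem:slr},
$$\ell(U_j)\le\ell(U_0)+\sum_{k<j}\big(4\pi+C\sqrt{n_{k+1}}\,\delta_k\big)
\le Cn_j^{1/2-\alpha}.$$
Using \eqref{modulus} for $|h|\le1/n_j$, and $\|r^{(j)}\|_\infty\le\delta_j$
otherwise, we get $\|r^{(j)}\|_{C^\alpha}\le C$. It remains to take the least $j$
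with $n_j\ge n$. $\Box$

\subsection{Proof of Proposition \ref{prop:key}}

The constants depend only on $\beta$. Set
$$R:=\lceil n^\beta\rceil,\qquad m:=\Big\lfloor\frac\beta4\log_3n\Big\rfloor,\qquad
N:=\lceil2n/m\rceil,\qquad Q:=2N+1 .$$
The bands are $I_j:=(j\pi/m,(j+1)\pi/m)$, $0\le j<m$.

\medskip
\emph{First step: Fourier series on each band.}
The $2\pi/m$-periodization of $\chi(m\omega-j\pi)g(\omega)$ is bounded by $\delta$
and equals $g$ on $I_j$. Its coefficient $g_{j,l}$ on $e^{-ilm\omega}$ satisfies
$|g_{j,l}|\le\delta\sum_{|k|\le n}|\hat\chi(k/m-l)|$. Since $\hat\chi$ decays
rapidly, $\sum_{|l|>N}|g_{j,l}|\le C\delta nN^{-3}\le\delta/n$. Thus
$g_j(\omega):=\sum_{|l|\le N}g_{j,l}e^{-ilm\omega}$ satisfies
\begin{equation}\label{gj}
\|g_j\|_\infty\le2\delta,\qquad|g_j-g|\le\delta/n\ \text{ on }I_j .
\end{equation}
Put $h_{j,l}:=\sqrt Q\,g_{j,l}/(4\delta)$ for $|l|\le N$, and $h_{j,l}:=0$
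otherwise. Let $\langle\cdot\rangle$ denote the mean with respect to $l$ over $2Q$
consecutive integers containing $[-N,N]$. The means below do not depend on the
choice of these integers. By Parseval's identity, $\langle|h_j|^2\rangle\le1/8$.
Hence the numbers $\rho_{j,l}:=2|h_{j,l}|+1-\langle2|h_j|\rangle$ satisfy
$$\rho_{j,l}\ge2|h_{j,l}|,\qquad\langle\rho_j\rangle=1,\qquad
\langle\rho_j^2\rangle\le2 .$$

\emph{Second step: a random train serving all the bands.}
Take independent random variables $s_j,\zeta_j$, $0\le j<m$, with $s_j$ uniform on
$\{-N-Q,\dots,N\}$ and $\zeta_j$ uniform on the unit circle. For $1\le k\le Q$, the
integer $k+s_j$ is uniform on $2Q$ consecutive integers containing $[-N,N]$.
For these $k$, define
$$\xi_{j,k}:=2\Re\big(\bar\zeta_jh_{j,k+s_j}\big),\qquad
p_k^\pm:=\prod_j(\rho_{j,k+s_j}\pm\xi_{j,k}),\qquad
c_k:=\lambda\,\frac{p_k^+-p_k^-}2,$$
where $\lambda:=8\delta/(R\sqrt Q)$. The products $p_k^\pm$ are nonnegative and have
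mean $1$. Therefore
\begin{equation}\label{area}
\E\|c\|_{\ell^1}\le\lambda Q=8\delta\sqrt Q/R .
\end{equation}
Let $f(\omega):=\sum_kc_ke^{-ikm\omega}$ and
$\varphi_j(\omega):=\arg\zeta_j-s_jm\omega$. The mean of $\zeta_j\xi_{j,k}$ with
respect to $\zeta_j$ is $h_{j,k+s_j}$, and the other factors of $p_k^\pm$ are
independent with mean $1$. So, for every $j$,
\begin{equation}\label{mean}
\E\big[e^{i\varphi_j(\omega)}f(\omega)\big]
=\lambda\sum_{k=1}^Q\E\big[h_{j,k+s_j}e^{-i(k+s_j)m\omega}\big]
=\frac\lambda2\sum_lh_{j,l}e^{-ilm\omega}=\frac{g_j(\omega)}R .
\end{equation}

\emph{Third step: this train is almost linear.}
We have
$$c_k=\lambda\sum_S\prod_{j\notin S}\rho_{j,k+s_j}\prod_{j\in S}\xi_{j,k},$$
where $S$ runs over the sets of bands of odd cardinality. Averaging over the
$\zeta_j$ cancels the products of two terms with different sets $S$. Hence the
matrix $(\E c_kc_{k'})_{k,k'}$ is $\lambda^2$ times a sum, over $S$, of entrywise
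products of the positive semidefinite matrices
$$\Gamma_j:=\big(\E\rho_{j,k+s_j}\rho_{j,k'+s_j}\big)_{k,k'}\ \ (j\notin S),\qquad
\Gamma_j':=\big(\E\xi_{j,k}\xi_{j,k'}\big)_{k,k'}\ \ (j\in S).$$
The diagonal entries of $\Gamma_j$ are at most $2$. The entries of $\Gamma_j'$ are
$Q^{-1}\Re\sum_lh_{j,l}\bar h_{j,l+k'-k}$. This is a Toeplitz matrix, and by \eqref{gj},
$$\|\Gamma_j'\|\le\frac1Q\sup_u\Big|\sum_lh_{j,l}e^{-ilu}\Big|^2\le\frac14 .$$
By Schur's inequality, entrywise multiplication by a positive semidefinite matrix
multiplies the operator norm by at most its largest diagonal entry. Every $S$ is
nonempty, so its term has norm at most $2^{m-\#S}4^{-\#S}$. The sum of these numbers
is at most $3^m$. Thus, for every $J\subset\{1,\dots,Q\}$ and every $\omega$,
\begin{equation}\label{var}
\E\Big|\sum_{k\in J}c_ke^{-ikm\omega}\Big|^2\le3^m\lambda^2\,\#J
=64\cdot3^m\,\frac{\delta^2}{R^2}\,\frac{\#J}Q .
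\end{equation}
Let $G(\omega):=G_c(m\omega)$ and $\mu:=3^m\delta^2(\log n)^2/R$. We complete $c$ by
zeros to a dyadic length and apply Lemma \ref{lem:dyadic}. By \eqref{var}, for
every $\omega$,
\begin{equation}\label{lin}
\E\|G-\Id-X(f)\|+\E\|G-\Id\|^2\le C\mu/R .
\end{equation}

\emph{Fourth step: a different phase on each band.}
Let $b_j:=(1-1/R)\cJ_R1_{I_j}$ and $d_j:=|b_j-1_{I_j}|$. Then $0\le b_j<1$ and
$\|d_j\|_{L^1(\T)}\le C/R$. Lemma \ref{lem:slr} attaches to $b_j$ a train $S_j$ with
$\ell(S_j)\le CR$. On $I_j$, the matrix $S_j$ is within $2\sqrt{d_j}$ of an
antidiagonal element of $SU(2)$. On $I\setminus I_j$, it is within $2\sqrt{d_j}$ of a
diagonal one. Now $D(\varphi/2)S^{-1}D(-\varphi/2)S$ equals $D(\varphi)$ when $S$ is
antidiagonal, and $\Id$ when $S$ is diagonal. Therefore
$$W:=\prod_jD(\varphi_j/2)S_j^{-1}D(-\varphi_j/2)S_j$$
satisfies
\begin{equation}\label{W}
\|W-D(\varphi_j)\|\le\eta:=4\sum_k\sqrt{d_k}\ \text{ on }I_j,\qquad
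\|\eta\|_2\le\frac{Cm}{\sqrt R}.
\end{equation}
The function $\eta$ is deterministic. The $\varphi_j$ are affine in $\omega$, so
\eqref{echo} gives $\ell(W)+\ell(W^{-1})\le CmR$, however large the delays $s_j$ are.

\medskip
\emph{Fifth step: conclusion.}
Let $H:=WGW^{-1}$. On $I_j$, we deduce from \eqref{W} that
$$\|H-\Id-X(e^{i\varphi_j}f)\|\le\|G-\Id-X(f)\|+\eta|f| ,$$
and from \eqref{gj} that $\|e^{X(g)/R}-\Id-X(g_j)/R\|\le\delta^2/R^2+\delta/(nR)$.
With \eqref{mean}, \eqref{var} and \eqref{lin}, this gives, almost everywhere on $I$,
$$R\,\E\|H-\Id\|^2\le C\mu,\qquad
R\,\big\|\E H-e^{X(g)/R}\big\|\le C\big(\mu+3^{m/2}\delta\eta+\delta/n\big).$$
Let $U$ be the product of $R$ independent copies of $H$. We apply Lemma
\ref{lem:random} at each $\omega$ and integrate. Since $3^m\le n^{\beta/4}$,
$$\big(\E\|U-e^{X(g)}\|_2^2\big)^{1/2}
\le C\Big(\sqrt\mu+\mu+\frac{3^{m/2}m\delta}{\sqrt R}+\frac\delta n\Big)
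\le C\delta n^{-3\beta/8}\log n\le C\delta n^{-\beta/4}.$$
By \eqref{train}, $\ell(U)\le Y+CmR^2$, where $Y$ is the sum of the $\ell^1$ norms of
the $R$ copies of $c$. We have $mR^2\le Cn^{3\beta}$, and \eqref{area} gives
$\E Y\le8\delta\sqrt Q\le C\delta\sqrt{n/\log n}$. By Markov's inequality, there is a
realization for which both $Y$ and $\|U-e^{X(g)}\|_2^2$ are at most three times their
means. $\Box$

\section{Comparison}\label{sec:comp}

We first return to the process of \cite[Section 5]{BCR}. Each of its steps spends
$2\pi$ on a round trip and halves the error, so the area it guarantees for an
accuracy $\eps$ is of order $\log(1/\eps)$. By Theorem \ref{thm:wiener}, a single
round trip is enough for all accuracies when the error is small in the Wiener algebra.
By Corollary \ref{cor:echo}, the price $2\pi$ of this trip is optimal for small
noncausal errors. A profile tilted by a small angle $\vartheta$ and then dephased by
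free precession is created with area $\vartheta$, while restoring it takes the area
$2\pi-\vartheta$.

We now compare \eqref{bloch} with its linearization $\partial_tZ=i\omega Z-w$ at
$e_3$. For the latter, steering within $\eps$ means $\|Z_0-\hat w\|_2<\eps$, where
$\hat w(\omega):=\int we^{-i\omega t}dt$. Let us even allow $w\in L^1(\R)$, so that
negative times are free. For $0<\alpha<1/2$, take
$$Z_0(\omega):=\kappa\sum_{j\ge0}2^{-j\alpha}e^{i2^j\omega^2},$$
with $\kappa>0$ so small that $|Z_0|\le1/2$. This function belongs to $C^\alpha(I)$.
By van der Corput's lemma, $|\int_Ie^{i(s\omega^2+t\omega)}d\omega|\le C|s|^{-1/2}$
for all real $t$ and $s\ne0$. So the scalar product of $Z_0$ with $e^{i2^j\omega^2}$
is $\kappa2^{-j\alpha}+O(2^{-j/2})$, while that of $\hat w$ is
$O(2^{-j/2}\|w\|_{L^1})$. Choosing the largest $j$ with $\kappa2^{-j\alpha}\ge3\eps$,
we see that, for small $\eps$,
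$$\|Z_0-\hat w\|_2<\eps\quad\Longrightarrow\quad
\|w\|_{L^1}\ge C^{-1}\eps^{1-\frac1{2\alpha}} .$$
By Theorem \ref{thm:upper}, the Bloch equation steers the profile
$(Z_0,\sqrt{1-|Z_0|^2})$ to the same accuracy with an area smaller by a factor at
least of order $\sqrt{\log(1/\eps)}$. By Theorem \ref{thm:lower}, the rate
$\Phi_\alpha$ obtained in this way cannot be improved on $C^\alpha(I,\Sp)$.

\end{document}
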